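# Bounded Worst-Object Error in Large Random Planar Sensor Networks with Limited Capacity and Distance-Proportional Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**—We consider $n$ sensors and $m$ objects placed independently and uniformly in a square of area $n$. Each sensor observes at most $c$ objects per cycle, the variance of a measurement is proportional to the squared distance, and the measurements of one cycle are fused with inverse-variance weights. We ask how small the mean squared error of the worst-served object can be made by an allocation that depends on the positions. With a bounded number of sensors per object, this error grows at least as $\ln n$. We prove that without that restriction, for fixed $c$ and $\lambda=cn/m$, it stays bounded in probability as $n\to\infty$ exactly when $\lambda>1$. In large networks the normalized error has order $(\lambda-1)^{-2}+1/\ln\lambda$. It is equivalent to $(c+1)/(2\pi c(\lambda-1)^2)$ as $\lambda\downarrow1$ and to $1/(\pi\ln\lambda)$ as $\lambda\to\infty$. Boundedness is lost if the variance grows as any higher power of the distance or if the sensing range is $n^{o(1)}$.

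*Keywords:* sensor network, object tracking, cyclic approach, max-min allocation, random matching, multiscale analysis

## 1. INTRODUCTION

A sensor that monitors a large group of objects can usually attend to only a few of them, and its accuracy falls with distance. The network must therefore decide which sensors observe which objects. When no object may be lost, this decision is judged by the largest of the estimation errors. Such a criterion tends to deteriorate as the network grows, because a large random network always contains places with many objects and few sensors.

Granichin and Erofeeva [1] studied tracking by a cyclic stochastic approximation algorithm in a planar network of range and bearing sensors. In their model the error variance is proportional to the squared distance, observations are weighted by inverse variances, and each sensor handles at most $m_{\max}$ objects at a time. Their simulation, with six randomly placed sensors and six objects, converged much more slowly for $m_{\max}=1$ than for larger values. The allocation of objects among the sensors was left for further work. This suggests a question: *how much sensor capacity is needed to observe every object with an accuracy that does not deteriorate with the size of the network?*

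If each object is given one sensor, the question belongs to the theory of random matching. At unit density and with equal numbers of points, the optimal average distance has order $\ln^{1/2}n$ [2]. The optimal largest distance in matching a random sample to a grid has order $\ln^{3/4}n$ [3]; see [4] for recent work. A proportional surplus of one kind of points makes the average distance bounded [5]. No such surplus bounds the largest distance, since some objects lie at distance of order $\ln^{1/2}n$ from all sensors.

Fusion in random networks has been studied without competition between objects for sensors. It improves detection coverage [6], and information that decays as the inverse square of the distance accumulates logarithmically in a growing planar network [7]. Localization errors for a single object are bounded in [8, 9]. With competition, our problem becomes a geometric instance of max-min allocation [10]. For that problem, asymptotic results are known when the utilities are independent and identically distributed [11]. We know of no earlier treatment of the geometric random problem.

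We show that any fixed percentage of spare capacity removes the logarithm altogether. We find the order of the remaining error for all capacities, and its leading constant at both ends of the range. The reason is a balance peculiar to inverse-square weights in the plane. The most overloaded spot has an excess of order $\ln n$ objects, and the spare sensors of the whole network can send it an amount of information also of order $\ln n$. The main task is to show that all overloaded spots can be served at once.

Our local step uses Hall's theorem on unions of grid cells, as in [3]. Hierarchical partitions are standard in matching [2, 5]. The unserved demand obeys a recursion similar to the Derrida–Retaux model [12, 13], and we adapt the exponential moment argument known for that model [14, Remark 3.1]. In our case the supply is depleted by use and depends on the position within a block. The lower bound combines a dual inequality with Cramér's change of measure.

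Section 2 formulates the problem and the main results. Section 3 presents the allocation algorithm and a consequence for tracking. Section 4 treats equal numbers of sensors and objects, and Section 5 lists what remains open. The proofs are collected in the Appendix.

## 2. ALLOCATION OF OBJECTS AMONG SENSORS

### *2.1. Observation Model*

Let sensors $j\in N=\{1,\dots,n\}$ be located at $\mathbf s^j\in\mathbb R^2$ and objects $i\in M=\{1,\dots,m\}$ at $\mathbf r^i\in\mathbb R^2$. Put $\rho^{i,j}=\|\mathbf r^i-\mathbf s^j\|$. A measurement, converted to Cartesian coordinates, has the form

$$\mathbf z^{i,j}=\mathbf r^i+\boldsymbol\xi^{i,j},\qquad \mathrm E\boldsymbol\xi^{i,j}=0,\qquad \mathrm E\|\boldsymbol\xi^{i,j}\|^2=\sigma^2(\rho^{i,j})^2, \tag{1}$$

where the errors are uncorrelated. This is the model [1, (4), (9)], with the true distance in place of the measured one in the variance.

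An *allocation* is a matrix $B=[b^{i,j}]$ of zeros and ones, where $b^{i,j}=1$ means that sensor $j$ observes object $i$ during a cycle, such that

$$\sum_{i\in M}b^{i,j}\leqslant c,\qquad j\in N. \tag{2}$$

If a cycle consists of $k$ disjoint groups of at most $m_{\max}$ objects, then $c=km_{\max}$. We do not restrict the exchange of results between sensors.

Consider an average $\sum_j\omega^{i,j}\mathbf z^{i,j}$ of the available measurements, with scalar weights that sum to one. Its mean squared error is $\sigma^2\sum_j(\omega^{i,j}\rho^{i,j})^2$. The best weights are proportional to $(\rho^{i,j})^{-2}$ and give the error $\sigma^2/I^i(B)$, where

$$I^i(B)=\sum_{j\in N}\frac{b^{i,j}}{(\rho^{i,j})^2} \tag{3}$$

is the *information* about object $i$. We study the normalized error of the worst-served object under the best allocation:

$$V_n=\min_B\max_{i\in M}\frac1{I^i(B)}. \tag{4}$$

### *2.2. Random Networks*

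Fix an integer $c\geqslant1$ and a *capacity ratio* $\lambda>0$, and let $m=\lfloor cn/\lambda\rfloor$. All sensors and objects are independent and uniformly distributed in $Q_n=[0,\sqrt n]^2$. Thus the sensors have density $1$ and the objects have asymptotic density $a=c/\lambda$. "With high probability" means with probability tending to one as $n\to\infty$.

**Definition.** The lower and upper asymptotic errors of the network are

$$V_-(c,\lambda)=\sup\{v:\mathbb P(V_n\geqslant v)\to1\},\qquad V_+(c,\lambda)=\inf\{v:\mathbb P(V_n\leqslant v)\to1\}.$$

For $\lambda>1$ we denote

$$\Phi(\lambda)=\frac1{(\lambda-1)^2}+\frac1{\ln\lambda},\qquad \psi(x)=a(e^x-1)+e^{-cx}-1.$$

The function $\psi$ is strictly convex and tends to infinity, with $\psi(0)=0$ and $\psi'(0)=a-c<0$. Let $\theta$ be its unique positive root.

### *2.3. Bounds on the Error of the Worst Object*

**Theorem 1.** *For all $c\geqslant1$ and $\lambda>1$,*

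$$V_-(c,\lambda)\geqslant V_0(c,\lambda):=\frac1{\pi(c-a)\theta}. \tag{5}$$

*In particular, $V_0(1,\lambda)=\lambda/(\pi(\lambda-1)\ln\lambda)$.*

The next theorem is the main result.

**Theorem 2.** *There are absolute constants $C_1,C_2>0$ such that for all $c\geqslant1$ and $\lambda>1$*

$$C_1\Phi(\lambda)\leqslant V_-(c,\lambda)\leqslant V_+(c,\lambda)\leqslant C_2\Phi(\lambda). \tag{6}$$

*For either choice of the sign,*

$$\lim_{\lambda\downarrow1}(\lambda-1)^2V_\pm(c,\lambda)=\frac{c+1}{2\pi c}\quad\text{for each }c, \tag{7}$$

$$\lim_{\lambda\to\infty}V_\pm(c,\lambda)\ln\lambda=\frac1\pi\quad\text{uniformly in }c. \tag{8}$$

*Moreover, for every $\gamma>0$ there is $C(\gamma)$ such that, for fixed $c$ and $\lambda>1$,*

$$\mathbb P\big(V_n>C(\gamma)\Phi(\lambda)\big)=O(n^{-\gamma}). \tag{9}$$

Removing objects cannot increase $V_n$, so (6) implies that $V_n\to\infty$ in probability for $\lambda\leqslant1$. Hence the error is bounded exactly when $\lambda>1$. For $c=1$, the explicit bound (5) is correct up to an absolute factor for all $\lambda>1$ and is asymptotically exact at both ends.

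Boundedness depends on three features of the model.

**Theorem 3.** *Fix $c\geqslant1$ and $\lambda>1$. The following statements hold with high probability, with positive constants independent of $n$.*

1. *If each object may be observed by at most a fixed number of sensors, then $V_n$ lies between two constant multiples of $\ln n$.*
2. *If the exponent $2$ in (3) is replaced by a fixed $\kappa>2$, then $V_n$ lies between two constant multiples of $(\ln n)^{\kappa/2}$.*
3. *If observations are possible only within a distance $R_n\geqslant2$, then $V_n\geqslant\mathrm{const}\cdot\ln n/\ln R_n$. If $R_n\geqslant n^\zeta$ for a fixed $\zeta>0$, then $V_n\leqslant\mathrm{const}$.*

Thus for $\kappa>2$ fusion gives the same order of error as one sensor per object, whereas for $\kappa=2$ it gains a factor of order $\ln n$. Theorems 1–3 are proved in the Appendix.

## 3. HIERARCHICAL ALLOCATION AND TRACKING

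### *3.1. Allocation Algorithm*

The algorithm tries to give every object information at least $\tau$. Its other parameters are a length $\ell_0$, a probability $p$, a reserve density $g>0$, and an integer $k_*$.

**Algorithm** (hierarchical allocation).

1. *Partition.* Choose $H$ and $k_l\in\{k_*+l,\,2(k_*+l)\}$, $0\leqslant l<H$, so that $\ell=\sqrt n/\prod_lk_l\in[\ell_0,2\ell_0]$. Divide $Q_n$ into square *cells* of side $\ell$, which are the blocks of level $0$. A block of level $l+1$ consists of $k_l\times k_l$ blocks of level $l$, called its children.

2. *Local stage.* Mark each sensor as reserve independently with probability $p$. A *local matching* assigns objects of a cell to sensors of that cell within distance $\tau^{-1/2}$, with at most one sensor per object and at most $c$ objects per sensor.

   a. A cell is *good* if it has at least $g\ell^2$ reserve sensors and all its objects can be locally matched to unmarked sensors. In this case use such a matching.

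   b. Otherwise the cell is *bad*. Use a maximum local matching with all its sensors. If $\Delta$ objects remain, divide them into $D=\lceil\Delta/c\rceil$ groups of at most $c$ objects. Each group is an *open request* with credit zero.

3. *Passage to the next level.* For $l=0,\dots,H-1$, process each block of level $l+1$. Index its children by $u\in\{1,\dots,k_l\}^2$ and let $L$ be their side.

   a. If at most one child is bad and the block has no open requests, declare the block good.

   b. If exactly one child $u$ is bad and it has open requests, take the unused sensors of the other children one at a time. Assign a sensor from child $v$ to all objects of one open request, and add $L^{-2}(\|u-v\|+2)^{-2}$ to the credit of that request. Close a request once its credit is at least $\tau$. Stop when the sensors or the open requests run out, and declare the block bad.

   c. If at least two children are bad, make no assignments and declare the block bad.

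Step 1 is possible for all large $n$. Take the largest $H$ with $\ell_0\prod_{l<H}(k_*+l)\leqslant\sqrt n$. The ratio of the two sides is less than $k_*+H\leqslant2^H$, so it suffices to double some of the factors.

The credit of a request never exceeds the information received by any of its objects. Therefore $V_n\leqslant1/\tau$ if all requests are closed. The next theorem reduces this global event to a condition on one cell.

**Theorem 4.** *For $\gamma>0$ and $\beta>1+4\gamma$ there are $k_*$ and $\eta>0$, depending only on $\beta$ and $\gamma$, with the following property. Let the sensors and objects form independent homogeneous Poisson processes, and suppose that for every $\ell\in[\ell_0,2\ell_0]$*

$$\mathrm E\left[\exp\left(\frac{\beta(\tau+\ell^{-2})}{\pi g}\,D\right);\ \text{the cell is bad}\right]\leqslant\eta. \tag{10}$$

*Then, for all large $n$, the algorithm leaves an open request with probability at most $\eta(4\ell_0^2/n)^\gamma$.*

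The proof is in the Appendix.

### *3.2. Tracking Moving Objects*

Let $\mathbf r_T^i$ be the position of object $i$ at the end of cycle $T$. We make the following assumptions.

1. For each $T$, the sensors and the points $\mathbf r_T^i$ are distributed as in Section 2.2. The dependence between cycles is arbitrary.
2. Throughout cycle $T$, including its start, object $i$ stays within distance $d$ of $\mathbf r_T^i$ and within distance $h$ of a known coarse forecast.
3. Given the sensors, trajectories, and forecasts, the measurement errors of all cycles are uncorrelated and satisfy (1), with the positions at the time of measurement.

In each cycle, use the allocation and weights that are optimal for the forecasts. Starting from nonrandom estimates, apply stochastic approximation with a constant step size $\alpha\in(0,1]$:

$$\widehat{\mathbf r}_T^i=\widehat{\mathbf r}_{T-1}^i+\alpha\sum_j\omega_T^{i,j}\big(\mathbf z_T^{i,j}-\widehat{\mathbf r}_{T-1}^i\big).$$

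**Corollary.** *Let assumptions 1–3 hold, and fix $c$, $\lambda>1$, and $\gamma>0$. With probability $1-O(1/n)$, simultaneously for all $i\in M$ and $T\leqslant n^\gamma$, the conditional root mean squared error of $\widehat{\mathbf r}_T^i$ is at most*

$$(1-\alpha)^T\|\widehat{\mathbf r}_0^i-\mathbf r_0^i\|+\frac d\alpha+\sigma\sqrt{\frac\alpha{2-\alpha}}\left(\sqrt{C(\gamma+1)\Phi(\lambda)}+2h\right), \tag{11}$$

*where $C(\cdot)$ is the function from (9).*

## 4. EXAMPLE

Take equal numbers of sensors and objects, as in the simulation of [1], and a cycle with one group. Then $\lambda=c=m_{\max}$ and $a=1$.

For $m_{\max}=1$, an allocation with finite error is a perfect matching. The error $V_n$ tends to infinity by Theorem 2. For every $m_{\max}\geqslant2$ it is bounded in probability.

The equation $\psi(\theta)=0$ becomes $x^c=x^{c-1}+\dots+x+1$, where $x=e^\theta$. For $c=2$, Theorem 1 gives

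$$V_-\geqslant\left(\pi\ln\frac{1+\sqrt5}2\right)^{-1}>0.66.$$

For $c=3$ and $c=6$, it gives $V_->0.26$ and $V_->0.09$. For large $c$ the error decreases only as $1/(\pi\ln c)$, by (8). Thus the second object per sensor changes the order of the error in $n$, and further capacity changes only the constant. These conclusions concern large networks and do not predict the numerical results for six sensors.

## 5. CONCLUSION

In a random planar network with distance-proportional errors, any fixed proportion of spare capacity allows all objects to be observed with an accuracy independent of the network size. We have found the order of the optimal single-cycle error for all capacities, and its leading constants for small and large surplus. Achieving it requires sensors to help objects at distances that are a power of $n$.

We have not proved that $V_-=V_+$ for each fixed $\lambda$. The constants in the algorithm were chosen for the asymptotic analysis and have not been tuned for networks of practical size. It would also be useful to include communication constraints and to obtain lower bounds for estimates that combine several cycles.

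## APPENDIX

**Reduction to Poisson processes.** The value (4) does not increase when a sensor is added or an object is removed, and it is homogeneous under dilations. The same holds for the variants in Theorem 3, with the range dilated as well.

Fix $\delta>0$. Outside an event of exponentially small probability, each sample can be enclosed between Poisson processes with $1-\delta$ and $1+\delta$ times its density. After a dilation, $V_n$ is therefore enclosed between the values of two Poisson problems with unit sensor intensity. Their capacity ratios and scales differ from the given ones by factors $1+O(\delta)$.

The bounds below are continuous in $\lambda$, and $\delta$ is arbitrary. It thus suffices to prove Theorems 1–3 for independent Poisson processes in $Q_n$ with intensities $1$ (sensors) and $a$ (objects), where $n$ is real. We write $N_s(U)$ and $N_o(U)$ for the numbers of sensors and objects in $U$, and $|U|$ for its area.

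**Proof of Theorem 1.** Fix $\tau>\pi(c-a)\theta$. We show that, with high probability, no allocation has $I^i\geqslant\tau$ for all $i$.

*A necessary condition.* Put $r=\tau^{-1/2}$ and $w(t)=r^2/\max\{t,r\}^2$ for $t\in\mathbb R$. Let $U$ be a disk and let $d(\mathbf x)$ be the distance from $\mathbf x$ to $U$. For any points $\mathbf x$ and $\mathbf s$,

$$w(d(\mathbf x))\,w(\|\mathbf x-\mathbf s\|)\leqslant w(d(\mathbf s)-r).$$

Indeed, $t_1=\max\{d(\mathbf x),r\}$ and $t_2=\max\{\|\mathbf x-\mathbf s\|,r\}$ satisfy

$$t_1t_2\geqslant r(t_1+t_2-r)\geqslant r\max\{d(\mathbf s)-r,\,r\}.$$

If $I^i\geqslant\tau$, then $\sum_jb^{i,j}w(\rho^{i,j})\geqslant1$. Multiply this by $w(d(\mathbf r^i))$, sum over $i$, and use (2). Separating the points of $U$, we obtain

$$X(U):=N_o(U)-cN_s(U)\leqslant c\sum_{\mathbf s^j\notin U}w(d(\mathbf s^j)-r)-\sum_{\mathbf r^i\notin U}w(d(\mathbf r^i)). \tag{A.1}$$

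*An overloaded disk.* Fix a small $\delta>0$, put $\mu=\psi'(\theta)>0$, and consider disks of area $A=(1-2\delta)\ln n/(\theta\mu)$. Since $\mathrm Ee^{xX(U)}=e^{A\psi(x)}$, the measure $e^{\theta X(U)}d\mathbb P$ is a probability measure. Under it, $X(U)$ has mean $\mu A$ and variance $\psi''(\theta)A$. By Chebyshev's inequality, for large $n$,

$$\mathbb P\big(|X(U)-\mu A|\leqslant A^{2/3}\big)\geqslant\tfrac12e^{-\theta(\mu A+A^{2/3})}=n^{-1+2\delta-o(1)}.$$

Center such disks at the nodes of a grid of mesh $n^{\delta/2}$ in the central square of side $\sqrt n/2$. They are disjoint, and their number has order $n^{1-\delta}$. Hence, with high probability, one of them satisfies

$$X(U)\geqslant(1-3\delta)\theta^{-1}\ln n. \tag{A.2}$$

Let $U$ be the first such disk in a fixed order. This choice depends only on the points in the union $F$ of all the disks.

*The available supply.* With high probability every disk contains at most $\ln^2n$ sensors. The sum of the inverse squared distances from $U$ to the other disks is $O(n^{-\delta}\ln n)$. So the points of $F\setminus U$ contribute at most $o(1)$ to the right side of (A.1).

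The points outside $F$ are independent of the choice of $U$. The radius of $U$ is $O(\sqrt{\ln n})$, and its distance to the boundary of $Q_n$ has order $\sqrt n$. In polar coordinates, the integrals of $w(d(\mathbf x))$ and $w(d(\mathbf x)-r)$ over $Q_n\setminus F$ are both equal to

$$\pi r^2\ln n+O(\sqrt{\ln n}).$$

The contribution of these points therefore has mean $\pi r^2(c-a)\ln n+O(\sqrt{\ln n})$. Its variance is $O(\ln n)$, since $w^2\leqslant w$.

Consequently, with high probability the right side of (A.1) is at most $(\pi(c-a)/\tau+\delta)\ln n$. For small $\delta$ this contradicts (A.2), because $\pi(c-a)/\tau<1/\theta$. Theorem 1 is proved.

We prove Theorem 4 next, since Theorem 2 relies on it. We first estimate the information that the children of a block can send to one of them. For $u\in\{1,\dots,k\}^2$ put

$$G_k(u)=\sum_{v\in\{1,\dots,k\}^2,\ v\ne u}(\|u-v\|+2)^{-2}.$$

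**Lemma 1.** *For every $\beta'>1$ there is a constant $C$ such that for all $k$*

$$\sum_ue^{-\beta'G_k(u)/\pi}\leqslant C(1+\ln k)\,k^{-(\beta'-1)/2}.$$

**Proof of Lemma 1.** For an integer $q\geqslant1$, comparison with an integral over a quarter disk gives

$$\sum_{v\in\{1,\dots,q-1\}^2}(\|v\|+2)^{-2}\geqslant\frac\pi2\int_0^{q-1}\frac{t\,dt}{(t+4)^2}\geqslant\frac\pi2(\ln q-3).$$

Up to the eight symmetries of the square, we may assume $u_1\leqslant u_2\leqslant(k+1)/2$. Apply the estimate in the four open quadrants at $u$, with $q=u_1$, $u_1$, $u_2$, and $k-u_2+1\geqslant k/2$. This yields

$$G_k(u)\geqslant\frac\pi2\big(\ln(u_1^2u_2k)-13\big).$$

Therefore

$$e^{-\beta'G_k(u)/\pi}\leqslant e^{7\beta'}k^{-(\beta'-1)/2}\,u_1^{-1}(u_2k)^{-1/2}.$$

It remains to use $\sum_{u_1\leqslant k}u_1^{-1}\leqslant1+\ln k$ and $\sum_{u_2\leqslant k}(u_2k)^{-1/2}\leqslant2$. The lemma is proved.

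**Proof of Theorem 4.** Fix $\beta'\in(1+4\gamma,\beta)$ and put $\bar z_l=(2k_*+2l)^{-2\gamma-6}$. Choose $k_*\geqslant4$ so large that the sum in Lemma 1 is at most $k^{-2\gamma}/2$ for all $k\geqslant k_*$, and so that

$$k_*^{-2\gamma}\leqslant\tfrac12,\qquad\prod_{k\geqslant k_*}(1-k^{-2})\geqslant\frac{\beta'}\beta,\qquad k_*^{-2}\bar z_l\leqslant\tfrac12\bar z_{l+1}\quad(l\geqslant0).$$

Since $\bar z_l$ decreases polynomially, we can then choose $\eta>0$ such that

$$(2k_*+2l)^2\,2^{-l}\eta\leqslant\tfrac12\bar z_{l+1}\qquad(l\geqslant0). \tag{A.3}$$

*Unused sensors.* A good block has no open requests. Step 3 makes assignments only inside a block that it declares bad. By induction, a good block of level $l$ and side $L$ has at least $g_lL^2$ unused sensors when its parent is processed, where

$$g_l=g\prod_{l'<l}(1-k_{l'}^{-2})\geqslant g\beta'/\beta.$$

*Unserved demand.* Define the debt of an open request as $\tau+\ell^{-2}$ minus its credit. Every debt exceeds $\ell^{-2}$, whereas one sensor brings a credit of at most $\ell^{-2}$. Thus each assignment lowers the total debt of the open requests by at least the credit it brings, even when it closes a request.

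Let $W$ be the total debt in a block after it has been processed, and let $W_u$ be the corresponding debts of its children. Then

$$W=0\ \text{ in step 3a},\qquad W\leqslant\max\{W_u-g_lG_{k_l}(u),\,0\}\ \text{ in step 3b},\qquad W=\sum_uW_u\ \text{ in step 3c}.$$

We use the same tie-breaking rules in all blocks. The status and debt of different blocks of one level are then independent and identically distributed. Put $\varphi=\beta/(\pi g)$ and, for a block of level $l$,

$$x_l=\mathrm E[e^{\varphi W};\,W>0],\qquad z_l=\mathbb P(\text{the block is bad}).$$

Condition (10) gives $x_0,z_0\leqslant\eta$. Writing $k=k_l$, we have

$$x_{l+1}\leqslant x_l\sum_ue^{-\beta'G_k(u)/\pi}+k^4x_l(x_l+z_l)(1+x_l)^{k^2}, \tag{A.4}$$

$$z_{l+1}\leqslant k^2x_l+k^4z_l^2. \tag{A.5}$$

The first term in (A.4) comes from step 3b. For step 3c, we sum over ordered pairs consisting of a child with positive debt and another bad child. These two contribute the factors $x_l$ and $x_l+z_l$, and each remaining child contributes at most $1+x_l$. Inequality (A.5) holds because a bad block has either a child with positive debt or two bad children.

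*Induction.* We claim that $x_l\leqslant2^{-l}\eta$ and $z_l\leqslant\bar z_l$. By (A.3), this holds for $l=0$. If it holds for $l$, then (A.3) also gives $x_l\leqslant\bar z_l\leqslant k^{-2\gamma-6}$. Hence

$$x_{l+1}\leqslant x_l\left(\tfrac12k^{-2\gamma}+2e\,k^{-2\gamma-2}\right)\leqslant k^{-2\gamma}x_l\leqslant\tfrac12x_l,$$

$$z_{l+1}\leqslant\tfrac12\bar z_{l+1}+k^{-2}\bar z_l\leqslant\bar z_{l+1}.$$

This proves the claim. The probability that an open request remains at the end is at most

$$x_H\leqslant\eta\prod_{l<H}k_l^{-2\gamma}=\eta(\ell^2/n)^\gamma.$$

Theorem 4 is proved.

The next two lemmas verify (10) for small and large surplus.

**Lemma 2.** *Fix $c$, $\gamma>0$, and $t>0$ with $(1+4\gamma)t<2\pi c/(c+1)$. If $\varepsilon=1-1/\lambda>0$ is small enough, then $\mathbb P(V_n>1/(t\varepsilon^2))=O(n^{-\gamma})$.*

**Proof of Lemma 2.** Choose $\beta>1+4\gamma$, $\delta\in(0,1/2)$, and $y_1<2/(c+1)$ with $\beta t/(\pi(1-2\delta))<cy_1$. Take $k_*$ and $\eta$ from Theorem 4. Run the algorithm with

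$$\tau=t\varepsilon^2,\qquad\ell_0=K/\varepsilon,\qquad p=(1-\delta)\varepsilon,\qquad g=(1-2\delta)\varepsilon,$$

where the constant $K$ is chosen below.

For $\chi\in\{\delta,1\}$, let $\Delta_\chi$ be the number of objects of a cell left over by a maximum local matching to sensors of intensity $\nu=1-\varepsilon+\chi\varepsilon$. The value $\chi=\delta$ corresponds to the unmarked sensors, and $\chi=1$ to all sensors.

Divide the cell into $q^2$ equal squares, where $q=\lceil5K\sqrt t\,\rceil$. Their side is at most $0.4\,\tau^{-1/2}$. So two points in the same square, or in squares with a common side, are within distance $\tau^{-1/2}$. For a nonempty union $U$ of these squares, let $U^+$ be $U$ together with all squares of the cell that share a side with it.

By the deficiency form of Hall's theorem, $\Delta_\chi$ is the largest excess of the size of a set of objects over the total capacity of the sensors available to that set. Taking for $U$ the union of the squares that meet the set, we get

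$$\Delta_\chi\leqslant\max_U\big(N_o(U)-cN_s(U^+)\big)\quad\text{if }\Delta_\chi>0,$$

where $N_s$ counts the sensors in use. Consequently, for $y>0$,

$$\mathrm E[e^{y\varepsilon\Delta_\chi};\,\Delta_\chi>0]\leqslant\sum_U\exp\Big(|U|\,\Psi-\nu(1-e^{-cy\varepsilon})\,|U^+\setminus U|\Big).$$

Here, since $a=c(1-\varepsilon)$,

$$\Psi=a(e^{y\varepsilon}-1)-\nu(1-e^{-cy\varepsilon})=-cy\left(\chi-\frac{(c+1)y}2\right)\varepsilon^2+O(\varepsilon^3).$$

Let $y<2\chi/(c+1)$, so that $\Psi<0$ for small $\varepsilon$. If $U$ is not the whole cell, then $|U^+\setminus U|\geqslant K^2/(q\varepsilon)^2$, and its term is at most $e^{-\mathrm{const}/\varepsilon}$. There are at most $2^{q^2}$ such terms, and $q$ does not depend on $\varepsilon$. The whole cell has area at least $K^2/\varepsilon^2$. Thus, uniformly in $\ell\in[\ell_0,2\ell_0]$,

$$\limsup_{\varepsilon\to0}\mathrm E[e^{y\varepsilon\Delta_\chi};\,\Delta_\chi>0]\leqslant\exp\left(-cy\left(\chi-\frac{(c+1)y}2\right)K^2\right). \tag{A.6}$$

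Choose $K$ so large that $\beta(t+K^{-2})/(\pi(1-2\delta))\leqslant cy_1$, and so that the right side of (A.6) is less than $\eta/4$ for both $(\chi,y)=(1,y_1)$ and $(\chi,y)=(\delta,\delta/(c+1))$.

The coefficient of $D$ in (10) is then at most $cy_1\varepsilon$. Since $D=\lceil\Delta_1/c\rceil$, the left side of (10) is at most

$$\mathbb P(\text{fewer than }g\ell^2\text{ reserve sensors})+\mathbb P(\Delta_\delta>0)+e^{cy_1\varepsilon}\,\mathrm E[e^{y_1\varepsilon\Delta_1};\,\Delta_1>0].$$

The number of reserve sensors is Poisson with mean $(1-\delta)\varepsilon\ell^2\geqslant(1-\delta)K^2/\varepsilon$, so the first term tends to zero with $\varepsilon$. Each of the other two has upper limit less than $\eta/4$. Hence (10) holds for small $\varepsilon$, and Theorem 4 proves the lemma.

**Lemma 3.** *Let $c=1$, and fix $\gamma>0$ and $t>0$ with $(1+4\gamma)t<\pi$. If $\lambda$ is large enough, then $\mathbb P(V_n>1/(t\ln\lambda))=O(n^{-\gamma})$.*

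**Proof of Lemma 3.** Choose $\beta>1+4\gamma$ and $g<1$ with $\beta t<\pi g$, and take $k_*$ and $\eta$ from Theorem 4. Put $\tau=t\ln\lambda$ and $p=1$. Fix $\ell_0$ so large that a cell has fewer than $g\ell^2$ sensors with probability at most $\eta/2$.

A cell with enough sensors and no objects is good. Also, $D$ does not exceed the number $Z$ of objects in the cell, which is Poisson with mean $\ell^2/\lambda$. The coefficient $\vartheta$ of $D$ in (10) satisfies $e^\vartheta=O(\lambda^{\beta t/(\pi g)})=o(\lambda)$. Therefore

$$\mathrm E[e^{\vartheta Z};\,Z>0]\leqslant\exp(4\ell_0^2e^\vartheta/\lambda)-1\to0\qquad(\lambda\to\infty).$$

So (10) holds for large $\lambda$, and Theorem 4 proves the lemma.

**Proof of Theorem 2.** *Upper bounds.* Lemma 2 with arbitrarily small $\gamma$ gives the upper bound in (7).

To obtain bounds uniform in $c$, divide the objects at random into $c$ classes. Each class is a Poisson process of intensity $1/\lambda$. Allocate each class separately with unit capacity; the union of these allocations satisfies (2). Hence $\mathbb P(V_n>v)$ for capacity $c$ is at most $c$ times the same probability for capacity $1$ and the same $\lambda$.

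Lemma 3 with arbitrarily small $\gamma$ now gives the upper bound in (8). For fixed $\gamma$, Lemmas 2 and 3 with $c=1$ give (9) outside a compact subinterval of $(1,\infty)$ that depends only on $\gamma$. On that subinterval, (9) follows from monotonicity in $\lambda$ after increasing $C(\gamma)$. The upper bound in (6) follows from (9).

*Lower bounds for small surplus.* For fixed $c$, expanding $\psi$ at zero gives $\theta\sim2\varepsilon/(c+1)$ as $\varepsilon=1-1/\lambda\to0$. Since $c-a=c\varepsilon$, Theorem 1 gives the lower bound in (7).

For arbitrary $c$, put $y=c\theta$. Then

$$\frac y\lambda\leqslant a(e^\theta-1)=1-e^{-y}\leqslant\frac y{1+y/2}.$$

Thus $y\leqslant2(\lambda-1)$ and $V_0\geqslant\lambda/(2\pi(\lambda-1)^2)$. This gives the lower bound in (6) for $\lambda\leqslant2$.

*Lower bounds for large surplus.* Suppose that an allocation has $I^i\geqslant\tau\geqslant1$ for all $i$. An observation from a distance greater than $\sqrt\lambda$ brings information less than $1/\lambda$. Hence

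$$\tau N_o(Q_n)\leqslant S+\frac c\lambda N_s(Q_n),\qquad S=\sum_{i,j:\ \rho^{i,j}\leqslant\sqrt\lambda}\min\{\tau,(\rho^{i,j})^{-2}\}.$$

Integration gives $\mathrm ES\leqslant an\pi(1+\ln(\tau\lambda))$. Grouping the terms of $S$ by the unit square that contains the object gives summands with bounded second moments and a finite range of dependence. So $S$ has variance $O(n)$, as do $N_o(Q_n)$ and $N_s(Q_n)$. Dividing by $an$, we see that with high probability no such allocation exists if

$$\tau>1+\pi+\pi\ln(\tau\lambda).$$

This condition does not involve $c$. For $\tau=t\ln\lambda$ with any $t>\pi$, it holds for all large $\lambda$, which gives the lower bound in (8). If $t$ is a sufficiently large absolute constant, it holds for all $\lambda\geqslant2$, which completes (6). Theorem 2 is proved.

**Proof of Theorem 3.** *Lower bounds.* Put $R^2=\ln n/(16\pi)$. A disk of radius $2R$ contains no sensors with probability $n^{-1/4}$. Independently, the concentric disk of radius $R$ contains at least $a\pi R^2/2$ objects with probability tending to one. Since $Q_n$ holds more than $\sqrt n$ disjoint disks of radius $2R$, with high probability one of them has both properties. Let $\mathbf x$ be its center. For the objects of its inner disk and all sensors,

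$$\rho^{i,j}\geqslant\tfrac12\|\mathbf s^j-\mathbf x\|\geqslant R. \tag{A.7}$$

This gives the lower bound in statement 1.

By the Chernoff bound and a union bound, with high probability every square of a fixed grid of mesh $R$ contains $O(R^2)$ sensors. Then the number of sensors within distance $t\geqslant2R$ of $\mathbf x$ is $O(t^2)$. Sum over dyadic annuli, using (2) and (A.7). The total information about the objects of the inner disk is $O(R^{2-\kappa})$ in statement 2 and $O(\ln R_n)$ in statement 3. Dividing by the number of these objects gives both lower bounds.

*Upper bounds.* Divide $Q_n$ into equal squares of area between $C\ln n$ and $4C\ln n$. A square $U$ has $N_o(U)>cN_s(U)$ with probability at most $e^{|U|\psi(\theta/2)}$, and $\psi(\theta/2)<0$. For large $C$, with high probability this happens in no square. Each object can then be given one sensor at distance $O(\sqrt{\ln n})$, which completes statements 1 and 2.

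In statement 3 we may assume $\zeta\leqslant1/2$. Divide $Q_n$ into equal squares with side between $n^\zeta/4$ and $n^\zeta/2$. In each of them apply the Poisson version of (9) with $\gamma=1/\zeta$. All distances used are below $R_n$, and each of the $O(n)$ squares fails with probability $O(n^{-2})$. Theorem 3 is proved.

**Proof of the Corollary.** By (9) and a union bound, with probability $1-O(1/n)$ the value (4) for the points $\mathbf r_T^i$ is at most $v=C(\gamma+1)\Phi(\lambda)$ for all $T\leqslant n^\gamma$.

For nonnegative weights that sum to one, Minkowski's inequality shows that $(\sum_j(\omega^{i,j}\rho^{i,j})^2)^{1/2}$ changes by at most $h$ when every distance changes by at most $h$. Apply this twice, passing from the points $\mathbf r_T^i$ to the forecasts and then to the positions at the times of measurement. The fused noise $\bar{\boldsymbol\xi}_T^i=\sum_j\omega_T^{i,j}\boldsymbol\xi_T^{i,j}$ thus has conditional root mean square at most $\sigma(\sqrt v+2h)$.

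By assumption 2, the error $\mathbf e_T^i=\widehat{\mathbf r}_T^i-\mathbf r_T^i$ satisfies

$$\mathbf e_T^i=(1-\alpha)\mathbf e_{T-1}^i+\mathbf d_T^i+\alpha\bar{\boldsymbol\xi}_T^i,\qquad\|\mathbf d_T^i\|\leqslant d.$$

The noise terms are conditionally centered and uncorrelated, and $\sum_{k\geqslant0}\alpha^2(1-\alpha)^{2k}=\alpha/(2-\alpha)$. Iterating the recursion gives (11).
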